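\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of perfect single photon capture\\ by an ideal tunable qubit or resonator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nurdin, James and Yamamoto found a time-dependent coupling with which a lossless qubit or resonator, starting in its ground state, asymptotically absorbs a single photon of any prescribed wavepacket on $t\geq 0$. We prove their theorem by one application of the product rule to the adjoint quantum stochastic differential equation. The argument is the same for both devices, covers all normalized square-integrable wavepackets, and gives the joint state of the device and field at all times. The coupling is singular at the onset of the pulse, so the evolution is understood as a limit of delayed starts, whose error the proof gives exactly. The same calculation also yields the necessity of this coupling and the effect of truncating it.
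\end{abstract}

\section{Introduction}

A node of a quantum network must be able to take up the quantum state carried to it by a traveling field \cite{CZKM97,Kimb08}. In the basic case the field holds one photon with a known wavepacket $\xi$, $\int_0^\infty|\xi(\tau)|^2d\tau=1$, and the node is a qubit or resonator whose coupling $\gamma(t)$ to the field can be varied, as proposed for microwave circuits in \cite{ANK11}. Nurdin, James and Yamamoto \cite{NJY16} showed that, in the lossless Markov model, the choice
\begin{equation}
\gamma(t)=-e^{\imath\phi_0}\frac{\xi(t)}{r(t)},\qquad
r(t)=\Bigl(\int_0^t|\xi(\tau)|^2d\tau\Bigr)^{1/2},
\label{eq:gamma}
\end{equation}
with $\phi_0$ a real constant, transfers the photon to an initially unexcited node as $t\to\infty$, and that nothing is reflected at any time. This coupling has since become an ingredient of the input-output theory of quantum pulses \cite{KM19,KM20}.

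Two derivations are given in \cite{NJY16}. Both replace the photon by an ancillary generator and form the cascade of generator and absorber. The first solves the four-component quantum stochastic differential equation (QSDE) of the cascade. The second imposes the zero-dynamics principle \cite{YJ14} on an ansatz for the state and solves two differential equations under an algebraic constraint. Ancillary generators are also used in \cite{CSE20}, which includes intrinsic loss, and in the general framework of \cite{LZW21}.

The shortest derivations that we know of work with a scalar linear equation. In \cite[Sec.~II]{KM20}, the Langevin equation of a resonator is solved for a general coupling, its initial term is assumed to decay, and the resulting integral kernel is matched to the wavepacket. This relies on the linearity of the resonator, so a qubit needs a further reduction. For a qubit, the derivation reviewed in \cite{LSYMM25} expands the state in the one-excitation sector, extracts an equation for the excited amplitude, solves it, and inverts the relation between coupling and wavepacket. Earlier, Gorshkov et al.\ \cite{GALS07} had obtained a control of the form \eqref{eq:gamma} for adiabatic storage in an atomic ensemble, and had explained optimal storage as the time reverse of retrieval.

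In this paper we apply the adjoint evolution to the desired final state, in which the absorber is excited and the field is empty. Because the field is in the vacuum, the annihilation term of the QSDE vanishes, and with it any difference between a qubit and a resonator. Multiplying by $r(t)$ cancels the damping term. The remaining term creates the incoming photon, and this proves the theorem. There is no ancilla, no reduction to amplitude or Langevin equations, no kernel to compute and invert, and no separate calculation of the output field.

The theorem is that of \cite{NJY16}, and the idea of running absorption backwards is well established \cite{CZKM97,GALS07}. Also, $r$ is the integrating factor of the scalar equation mentioned above: for a resonator, our identity \eqref{eq:pullback} can be recovered from the solution in \cite{KM20} by applying its adjoint to the vacuum. Our contribution is the observation that, when this cancellation is made directly in the adjoint QSDE, it is a complete proof for both devices and also controls the singularity of $\gamma$.

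Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:absorber} states and proves the theorem, and then reuses the calculation for the converse and for truncated couplings. Section~\ref{sec:conclu} concludes. The Appendix translates the result into the cascade form used in \cite{NJY16}.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$, and $^*$ stands for an adjoint or a complex conjugate. For $f\in L^2(\mathbb{R}_+;\mathbb{C})$ and an interval $J$, the function $f_J$ equals $f$ on $J$ and zero elsewhere. Identities between functions hold almost everywhere, and limits of vectors are in norm.

\subsection{Single photon fields}

The field lives on the boson Fock space over $L^2(\mathbb{R}_+;\mathbb{C})$, with vacuum $|\Omega\rangle$, annihilation process $A(t)$ and creation process $A^*(t)$. For square-integrable $f$, the single photon vector
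\[
|1_f\rangle=\int_0^\infty f(\tau)\,dA^*(\tau)|\Omega\rangle
\]
is linear in $f$, has norm $\|f\|$, and is orthogonal to $|\Omega\rangle$.

\subsection{The quantum stochastic differential equation and its adjoint}
\label{sec:qsde}

Let $a$ be the lowering operator of a qubit or the annihilation operator of a resonator. In either case the two lowest states satisfy
\[
a|0\rangle=0,\qquad a|1\rangle=|0\rangle,\qquad a^*a|1\rangle=|1\rangle.
\]
Joint vectors of the system and field are written $|1,\Omega\rangle$, $|0,1_f\rangle$, and so on.

Let $\gamma$ be locally square integrable on $[s,\infty)$. The evolution from time $s$ of the open system $(S,L,H)=(I,\gamma(t)a,0)$ is given by the Hudson--Parthasarathy QSDE
\[
dU(t,s)=\bigl(\gamma a\,dA^*-\gamma^*a^*dA-\tfrac12|\gamma|^2a^*a\,dt\bigr)U(t,s),\qquad U(s,s)=I.
\]
We use only the defining properties of this evolution. The operator $U(t,s)$ is unitary. It is adapted, that is, it acts as the identity on the factor of Fock space after time $t$. Its adjoint $V(t)=U(t,s)^*$ satisfies
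\begin{equation}
dV=V\bigl(\gamma^*a^*dA-\gamma a\,dA^*-\tfrac12|\gamma|^2a^*a\,dt\bigr),\qquad V(s)=I.
\label{eq:adjoint}
\end{equation}
For the qubit, the existence of a unique such solution is the standard theorem for bounded coefficients, with integrators $\gamma\,dA^*$, $\gamma^*dA$ and $|\gamma|^2dt$; see \cite{HP84} and \cite[Secs.~25--26]{KRP92}. For the resonator, $U$ is the usual evolution of a passive linear system \cite{GZ15}, and \eqref{eq:adjoint} is imposed on the number states of the resonator.

Since $dA$ annihilates the vacuum and $dA^*$ commutes with adapted operators, \eqref{eq:adjoint} gives, for $j=0,1$,
\begin{equation}
dV|j,\Omega\rangle=-\tfrac12|\gamma|^2\,Va^*a|j,\Omega\rangle\,dt-\gamma\,dA^*\,Va|j,\Omega\rangle.
\label{eq:vac}
\end{equation}
The precise meaning of such an equation is the usual one. After pairing with $u\otimes e(h)$, where $u$ is a system vector and $e(h)$ an exponential vector, it becomes an identity between differentials of absolutely continuous scalar functions, with $h(t)^*dt$ in place of $dA^*$. These vectors span a dense subspace. In particular, multiplication by an absolutely continuous scalar function obeys the ordinary product rule.

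\section{A tunable single photon absorber}
\label{sec:absorber}

Fix $\xi\in L^2(\mathbb{R}_+;\mathbb{C})$ with $\|\xi\|=1$, and let $t_0=\max\{t\geq0:r(t)=0\}$ be the onset of the pulse. In \cite{NJY16}, $t_0=0$. Define $\gamma$ on $(t_0,\infty)$ by \eqref{eq:gamma}. For every $s>t_0$ we have $|\gamma|\leq|\xi|/r(s)$ on $[s,\infty)$, so $U(t,s)$ is defined. The coupling is not square integrable at $t_0$ itself (see Section~\ref{sec:converse}). We therefore define the state under the ideal coupling by switching it on at time $s$ and letting $s\downarrow t_0$. The existence of this limit is part of the theorem.

Perfect absorption without reflection is described by the unit vectors
\[
\Psi(t)=e^{-\imath\phi_0}r(t)|1,\Omega\rangle+|0,1_{\xi_{[t,\infty)}}\rangle.
\]
In this state the photon is either in the absorber or has yet to arrive. The output, which is the part of the field before time $t$, is in the vacuum.

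\begin{theorem}[Nurdin, James and Yamamoto]
\label{thm:main}
For the qubit or resonator of Section~\ref{sec:qsde}, any normalized $\xi\in L^2(\mathbb{R}_+;\mathbb{C})$, and the coupling \eqref{eq:gamma} with any real $\phi_0$,
\begin{equation}
U(t,s)\Psi(s)=\Psi(t),\qquad t_0<s\leq t<\infty.
\label{eq:transport}
\end{equation}
Consequently, the initial state $|0,1_\xi\rangle$ evolves to
\[
\lim_{s\downarrow t_0}U(t,s)|0,1_\xi\rangle=\Psi(t)\quad(t>t_0),
\qquad\text{and}\qquad
\lim_{t\to\infty}\Psi(t)=e^{-\imath\phi_0}|1,\Omega\rangle.
\]
\end{theorem}

\subsection{Proving perfect absorption from the adjoint QSDE}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:vac} with $j=0$ shows that $V(t)$ fixes $|0,\Omega\rangle$. On $[s,\infty)$ the function $r$ is positive and absolutely continuous, with $2r\dot r=|\xi|^2=|\gamma|^2r^2$. Hence \eqref{eq:vac} with $j=1$ gives
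\begin{equation}
\begin{split}
d\bigl(rV|1,\Omega\rangle\bigr)
&=\bigl(\dot r-\tfrac12|\gamma|^2r\bigr)V|1,\Omega\rangle\,dt-\gamma r\,dA^*|0,\Omega\rangle\\
&=e^{\imath\phi_0}\xi\,dA^*|0,\Omega\rangle.
\end{split}
\label{eq:key}
\end{equation}
In integral form,
\begin{equation}
r(t)V(t)|1,\Omega\rangle=r(s)|1,\Omega\rangle+e^{\imath\phi_0}|0,1_{\xi_{[s,t]}}\rangle.
\label{eq:pullback}
\end{equation}
As $V(t)$ is adapted and fixes $|0,\Omega\rangle$, it also fixes $|0,1_{\xi_{[t,\infty)}}\rangle$. Adding this vector to $e^{-\imath\phi_0}$ times \eqref{eq:pullback} gives $V(t)\Psi(t)=\Psi(s)$, which is \eqref{eq:transport}.

By unitarity,
\[
\bigl\|U(t,s)|0,1_\xi\rangle-\Psi(t)\bigr\|=\bigl\||0,1_\xi\rangle-\Psi(s)\bigr\|=\sqrt2\,r(s),
\]
which tends to zero as $s\downarrow t_0$. The last limit holds because $r(t)\to1$ and $\|\xi_{[t,\infty)}\|\to0$.
\end{proof}

The error $\sqrt2\,r(s)$ does not depend on $t$. Moreover, since $|0,\Omega\rangle$ is fixed, a field state $c_0|\Omega\rangle+c_1|1_\xi\rangle$ is stored as $c_0|0\rangle+c_1e^{-\imath\phi_0}|1\rangle$.

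\subsection{Determining $\gamma$ from the requirement of perfect absorption}
\label{sec:converse}

The zero-dynamics derivation in \cite{NJY16} also shows that the form \eqref{eq:gamma} is forced. We recover this from the same calculation and the familiar mode-matching argument (compare \cite{GALS07}). Let $\kappa$ be any coupling that is square integrable on $[s,t]$, and let $U_\kappa$ be its evolution. Choose $\rho>0$ with $\dot\rho=\frac12|\kappa|^2\rho$, which fixes $\rho$ up to a constant factor. The $dt$ term in \eqref{eq:key} still cancels when $(\gamma,r)$ is replaced by $(\kappa,\rho)$. Integrating and pairing with $|0,1_\xi\rangle$ gives the first of the identities
\begin{equation}
\langle1,\Omega|U_\kappa(t,s)|0,1_\xi\rangle=-\frac1{\rho(t)}\int_s^t(\kappa\rho)^*\xi\,d\tau,
\qquad
\int_s^t|\kappa\rho|^2d\tau=\rho(t)^2-\rho(s)^2,
\label{eq:general}
\end{equation}
and the second follows from the equation for $\rho$.

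\begin{proposition}
\label{prop:converse}
Let $\kappa$ be square integrable on compact subintervals of $(t_0,\infty)$, and suppose that
\[
\lim_{t\to\infty}\lim_{s\downarrow t_0}\bigl|\langle1,\Omega|U_\kappa(t,s)|0,1_\xi\rangle\bigr|=1.
\]
Then $\kappa$ has the form \eqref{eq:gamma} on $(t_0,\infty)$, and $\int_{t_0}^t|\kappa|^2d\tau=\infty$ for every $t>t_0$.
\end{proposition}

\begin{proof}
Fix $T>t_0$ and split the first integral in \eqref{eq:general} at $T$. By the Cauchy--Schwarz inequality, the amplitude has modulus at most $\rho(T)/\rho(t)+\|\xi_{[T,\infty)}\|$. The last norm is less than one, so the nondecreasing function $\rho$ must be bounded. Normalize it by $\rho(\infty)=1$. Then
\[
\Bigl|\int_{t_0}^\infty(\kappa\rho)^*\xi\,d\tau\Bigr|=1,
\qquad
\int_{t_0}^\infty|\kappa\rho|^2d\tau=1-\rho(t_0+)^2.
\]
The Cauchy--Schwarz inequality and its equality case give $\rho(t_0+)=0$ and $\kappa\rho=-e^{\imath\phi_0}\xi$ for some real $\phi_0$. The second identity in \eqref{eq:general} now gives $\rho=r$. Finally, $\int_s^t|\kappa|^2d\tau=2\ln(\rho(t)/\rho(s))\to\infty$ as $s\downarrow t_0$.
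\end{proof}

Since $\xi$ vanishes before $t_0$, \eqref{eq:general} shows that coupling at earlier times does not change the amplitude. Thus no coupling that is locally square integrable on $\mathbb{R}_+$, and in particular no bounded coupling, absorbs the photon perfectly.

\subsection{Effect of truncating $\gamma$}
\label{sec:truncation}

Truncation was studied numerically in \cite{NJY16}, and an initial stage of constant coupling was analyzed in \cite{CSE20}. Equation \eqref{eq:general} handles a general initial stage. Take $\phi_0=0$ and $T>t_0$. Let $\kappa$ be any square-integrable function on $[0,T]$, continued by $\gamma$ after $T$, and put $\beta(t)=\langle1,\Omega|U_\kappa(t,0)|0,1_\xi\rangle$. We may take $\rho=r$ on $[T,\infty)$. Then \eqref{eq:general} gives $|\beta(T)|\leq r(T)$ and
\begin{equation}
r(t)\beta(t)=r(T)\beta(T)+r(t)^2-r(T)^2,\qquad t\geq T.
\label{eq:trunc}
\end{equation}
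Therefore $|1-\beta(\infty)|\leq2r(T)^2$, whatever the coupling before $T$. All such truncations approach perfect absorption as $T\downarrow t_0$, so the conclusion does not depend on our choice of a delayed start.

The example in \cite{NJY16} has $\xi(t)=\sqrt c\,e^{-ct/2}$ and $\kappa=\gamma(T)$ on $[0,T]$. Put $x=cT$ and $k=1/(e^x-1)$. On $[0,T]$ we have $\kappa=-\sqrt{ck}$ and $\rho(t)=r(T)e^{-ck(T-t)/2}$, so \eqref{eq:general} and \eqref{eq:trunc} give
\[
\beta(\infty)=e^{-x}\Bigl(1+\frac{2\,(1-e^{-(k-1)x/2})}{k-1}\Bigr),
\qquad
\beta(t)=\frac{\beta(\infty)-e^{-ct}}{\sqrt{1-e^{-ct}}}\quad(t\geq T),
\]
where the first fraction is read as $x$ if $k=1$. For $x=0.01$, $0.1$ and $1$, the excitation probabilities $|\beta(10/c)|^2$ are $0.9957$, $0.9575$ and $0.6037$ to four decimals. These agree with the values found by numerical integration in \cite{NJY16}.

\section{Conclusion}
\label{sec:conclu}

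For a lossless qubit or resonator in the Markov model, the perfect absorption theorem of \cite{NJY16} follows from the single identity \eqref{eq:key}: the excited state, weighted by $r(t)$ and evolved backwards, has the incoming photon as its increment. Unitarity then takes care of the singular start. With a general weight, the same identity shows that the coupling is unique up to a constant phase and quantifies the loss caused by truncating it.

\appendix
\section*{Appendix: The state of the generator-absorber cascade}

In \cite{NJY16} the result is expressed through a generator qubit with coupling operator $L_1=\xi\sigma_{1,-}/\sqrt w$, where $w=1-r^2$. The generator plays no part in our proof, but that form of the result follows directly. By \cite{GJNC12}, the generator's evolution $U_1(t)$ satisfies, while $w(t)>0$,
\[
U_1(t)|1\rangle_1|\Omega\rangle=\sqrt{w(t)}\,|1\rangle_1|\Omega\rangle+|0\rangle_1|1_{\xi_{[0,t]}}\rangle.
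\]
Switch on the absorber at time $s$, and put $L_2=\gamma a$, $L=L_1+L_2$ and $W(t)=U(t,s)U_1(t)$ for $t\geq s$. As $L_1$ and $L_1^*$ commute with $U(t,s)$, the quantum It\={o} rule $dA\,dA^*=dt$ gives
\[
dW=\Bigl(L\,dA^*-L^*dA-\bigl(\tfrac12L_1^*L_1+\tfrac12L_2^*L_2+L_2^*L_1\bigr)dt\Bigr)W.
\]
This is the QSDE of the cascade \cite{GJ09}. Now $U(t,s)$ fixes $|0,\Omega\rangle$ and $|0,1_{\xi_{[t,\infty)}}\rangle$, so Theorem~\ref{thm:main} shows that $U(t,s)|0,1_{\xi_{[0,t]}}\rangle\to e^{-\imath\phi_0}r(t)|1,\Omega\rangle$. Hence
\[
\lim_{s\downarrow t_0}W(t)|1\rangle_1|0,\Omega\rangle
=\sqrt{w(t)}\,|1\rangle_1|0,\Omega\rangle+e^{-\imath\phi_0}r(t)|0\rangle_1|1,\Omega\rangle,
\]
which is the state obtained in \cite{NJY16}. If $w$ reaches zero at a finite time, the formula extends to that time by continuity, and both couplings are zero afterwards.

\end{document}
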